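\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\def\prob{\mathbb P}
\def\E{\mathbb E}
\def\ind{\mathbb I}
\def\Tree{{\sf T}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\tree{{\rm tree}}

\title{\Large\bf Belief Propagation-guided decimation of bounded depth\\
solves random $k$-SAT up to a small constant times $2^k/k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decimation looks for a solution of a constraint satisfaction problem by fixing
one variable at a time, drawing its value from the marginal estimated by belief
propagation (BP). Montanari, Ricci-Tersenghi and Semerjian conjectured that on
random $k$-SAT this procedure succeeds with non-vanishing probability up to a
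clause density close to $e\,2^k/k$, and that it follows a tree model.

We prove both assertions for all $k\ge3$ and all densities up to $c_0 2^k/k$,
where $c_0$ is a small absolute constant. We treat formulae with a Poisson
number of clauses, and the version of the algorithm that propagates unit
clauses and then runs $r$ iterations of BP from uniform messages. For every
fixed $r$, it satisfies all the clauses with asymptotic probability at least
$1/2$. The fraction of frozen variables converges to the value given by the
tree model when first the size of the formula, and then $r$, tend to infinity.
The conjectured constant $e$ is not reached.
\end{abstract}

\section{Introduction}

A $k$-SAT formula is a list of clauses over Boolean variables $x_1,\dots,x_n$,
each clause being a disjunction of $k$ literals. Its factor graph joins every
clause to the variables it contains. When this graph is sparse, belief
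propagation gives a cheap estimate of the marginal of a variable under the
uniform measure on solutions. \emph{BP-guided decimation} turns the estimate
into a solver by repeating three steps:
\begin{enumerate}
\item Pick a variable at random and estimate its marginal by BP.
\item Fix the variable to a value drawn from this marginal.
\item Simplify the formula.
\end{enumerate}

Montanari, Ricci-Tersenghi and Semerjian \cite{MRS} studied this procedure on
random formulae with $\alpha n$ clauses. They replaced BP by an oracle for the
exact marginals, and computed on a random tree the fraction
$\phi^\tree(\theta)$ of variables that are frozen (fixed, or implied by unit
clauses) after $n\theta$ steps. This led them to two conjectures. The first is
that the actual algorithm finds a solution with probability bounded away from
zero below a spinodal density $\alpha_{\rm spin}(k)\approx e\,2^k/k$. The
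second is that it follows the curve $\phi^\tree$.

Two obstacles stand in the way of a proof. The simplified formula is biased by
all earlier decisions, and these cannot be controlled by worst-case decay of
correlations, which fails already at densities of order $(\log k)/k$. Further,
a single violated clause makes the run fail, so it is not enough to understand
the neighborhood of a typical variable.

In this paper we prove both conjectures for $\alpha\le c_02^k/k$, for BP of
bounded depth combined with unit clause propagation. The constant $c_0$ is
small, but it depends neither on $k$ nor on the depth. The first conjecture
holds at every depth, and the second in the limit of large depth. The proof
works with the law of the algorithm itself and makes no assumption on the
solution space of the formula.

Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:dec} defines the
algorithm and states the results. Section~\ref{sec:tree} analyzes the local
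limits of a run. Section~\ref{sec:finite} returns to finite formulae and bounds
the probability of failure, and Section~\ref{sec:model} identifies the limit
with the tree model. Open questions are collected in Section~\ref{sec:concl}.
The lemmas are proved in the Appendix.

\section{Random $k$-SAT and decimation: Background and related work}
\label{sec:back}

Our random formula $\Phi$ has a ${\sf Poisson}(\alpha n)$ number of independent
clauses, each with $k\ge3$ distinct uniformly random variables and fair signs.
The parameters $k$ and $\alpha>0$ are fixed as $n\to\infty$, and we write
\[
\gamma=k\alpha,\qquad c=k\alpha/2^k .
\]
We use the Poisson assumption through the Mecke formula \cite{LP}: in
expectation, summing over $p$-tuples of distinct clauses of $\Phi$ is the same
as adding $p$ clauses to an independent copy of $\Phi$ and summing over them,
each weighted by its mean multiplicity. The distance between two variables is
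the least number of clauses on a path joining them. The ball of radius $\ell$
around a variable converges in law to the random tree $\Tree(\ell)$. In this
tree every variable of generation less than $\ell$ has ${\sf Poisson}(\gamma)$
child clauses, every clause has $k-1$ child variables, and signs are fair.

The heuristic analysis of \cite{MRS} was refined in \cite{RS}, and the
idealized process with exact marginals was studied rigorously in \cite{CP}.
The rigorous results on the algorithm itself are mostly negative. Coja-Oghlan
\cite{CO} proved that BP decimation fails for $\alpha\ge\rho_02^k/k$, with
$\rho_0$ an absolute constant. His version restarts BP from uniform messages, as
ours does, but it does not propagate unit clauses first. Related lower bounds
are known for survey propagation \cite{Het}, and for sequential local
algorithms on NAE-SAT \cite{GS}. The closest positive result concerns random
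XORSAT, for which the threshold and the success probability are known exactly
\cite{XOR}. There all messages lie in $\{0,1/2,1\}$, and BP decimation reduces
to unit clause propagation. No such reduction exists for $k$-SAT, and we know
of no published proof of success at densities growing with $k$.

Much more is known about the formula before decimation. Worst-case decay of
correlations holds up to density $(2+o_k(1))(\log k)/k$ and no further
\cite{MS,Uniq}. At positive temperature, BP is correct under a replica symmetry
assumption \cite{CMR}. For large $k$, He, Li and Yang \cite{HLY} proved that a
uniform solution converges locally to the tree measure up to the condensation
threshold. These results do not cover the formulae created by the algorithm.
Other algorithms provably reach higher densities than those treated here:
about $1.817\cdot2^k/k$ for shortest clause rules \cite{FS}, and about
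$2^k(\log k)/k$ for search \cite{Fix} and for sampling \cite{WYYZ}. Our purpose
is to analyze BP decimation, not to improve on these densities.

Several of our tools are borrowed. The idea that BP marginals stay nearly
unbiased during most of the run is central in \cite{CO}. Changes of measure
that decouple the branches of a tree are used for interacting processes in
\cite{LRW,GR}. We use Birkhoff's contraction coefficient \cite{Bir}, as well as
Girsanov's theorem and Hellinger processes for point processes \cite{JS}. The
propagation of subcriticality through short time intervals is in the spirit of
\cite{RW}.

\section{The decimation procedure}
\label{sec:dec}

\subsection{Belief propagation}

A \emph{state} is a partial assignment. Assigned variables are \emph{frozen}
and the others are \emph{free}. A clause is
\begin{itemize}
\item \emph{unit} if it has $k-1$ false literals and one free literal;
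\item \emph{open} if it has $k-2$ false literals and two free literals;
\item \emph{idle} if it has at most $k-2$ false literals.
\end{itemize}

Consider a state without unit clauses. The message $q^d_{i\to a}$ of depth $d$
estimates the probability that the literal of $i$ in clause $a$ is false, in
the absence of $a$. If $i$ is frozen, it is the indicator that this literal is
false. If $i$ is free, then $q^0_{i\to a}=1/2$ and, for $d\ge1$,
\begin{equation}\label{eq:BP}
q^d_{i\to a}=\frac{Z_+}{Z_++Z_-},\qquad
Z_\pm=\prod_{b\in\partial_\pm i(a)}(1-\pi_b),\qquad
\pi_b=\prod_{j\in\partial b\setminus i}q^{d-1}_{j\to b}.
\end{equation}
Here $\partial b$ is the set of variables of $b$, and $\partial_+i(a)$,
$\partial_-i(a)$ are the other clauses in which $i$ has, respectively, the same
sign as in $a$ and the opposite sign. The same formula, with $Z_+$ taken over
all positive occurrences of $i$ and $Z_-$ over all negative ones, defines the
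estimate $q_i^d$ of the probability that $x_i=0$. The \emph{BP marginal} is
$\nu_i(0)=q_i^r$, $\nu_i(1)=1-q^r_i$. Since there are no unit clauses, the
messages and marginals of free variables lie in $(0,1)$.

\subsection{Unit clause propagation and decimation}

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{BP-Decimation (formula $\Phi$, depth $r$)}\\
\hline
1: & {\bf for} each variable $i$, in uniformly random order\\
2: & \quad {\bf if} $i$ is free\\
3: & \qquad compute $\nu_i$ in the current state, and draw $x_i$ from $\nu_i$;\\
4: & \qquad {\bf while} there is a unit clause\\
5: & \qquad\quad make true the first free literal that occurs in a unit clause;\\
6: & {\bf return} $(x_1,\dots,x_n)$.\\
\hline
\end{tabular}
\caption{Decimation of depth $r$. In line 5 the $2n$ literals are ordered in a
fixed way.}\label{tab:algo}
\end{table}

The algorithm is given in Table~\ref{tab:algo}. An execution of line 3 is a
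\emph{decision}, and the loop that follows it is a \emph{cascade}. Variables
assigned in line 5 are \emph{forced}. For fixed $k,\alpha,r$ the expected
number of operations is $O(n)$.

This version differs from the pseudocode of \cite{MRS} in three ways. BP is
restarted at each step and run for exactly $r$ iterations, whereas \cite{MRS}
keeps the old messages and uses a stopping criterion. Implied variables are
substituted before BP is run, whereas \cite{MRS} assumes that BP detects them.
Finally, the run continues after a clause is violated, which does not affect
the probability of success.

\subsection{Main results}

\begin{theorem}\label{thm:success}
There are absolute constants $c_0,C_0>0$ with the following property. For every
$k\ge3$, every $\alpha=c\,2^k/k$ with $0<c\le c_0$, and every fixed $r\ge1$, the
algorithm of Table~\ref{tab:algo} satisfies
\[
\liminf_{n\to\infty}\prob\{\text{the output satisfies every clause of }\Phi\}
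\ \ge\ 1-C_0c^2\ \ge\ \tfrac12 .
\]
\end{theorem}

The tree model of \cite{MRS} is defined as follows. Draw a uniform solution of
$\Tree(\ell)$, and fix each variable to its value in this solution
independently with probability $\theta$. Then $\phi_\ell^\tree(\theta)$ is the
probability that the root is fixed, or is implied by unit clause propagation.
Let $W_s$ be the set of frozen variables after $s$ passes through line 1 of the
algorithm.

\begin{theorem}\label{thm:model}
For every $k\ge3$, $0<\alpha\le c_02^k/k$ and $\theta\in[0,1]$, the limit
$\phi^\tree(\theta)=\lim_\ell\phi^\tree_\ell(\theta)$ exists, and the algorithm
of Table~\ref{tab:algo} satisfies
\[
\lim_{r\to\infty}\ \limsup_{n\to\infty}\
\E\left|\frac{|W_{\lfloor n\theta\rfloor}|}{n}-\phi^\tree(\theta)\right|=0 .
\]
\end{theorem}

From now on $c\le c_0$, and $c_0$ is decreased finitely many times. The letter
$C$ denotes absolute constants, and $K$ denotes constants depending only on
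$k$ and $\alpha$.

\subsection{Intuitive picture}

We run the algorithm in continuous time. Each variable has an independent
exponential clock of rate one, and is visited when its clock rings. Thus a free
variable $v$ makes the decision $x_v=x$, written $(v,x)$, at rate $\nu_v(x)$.
At time $t$ we put
\[
u=e^{-t},\qquad \lambda=ku .
\]

A clause that has never been unit acts on the run only through the
probabilities of the decisions. We can therefore remove it and keep the run
unchanged, at the price of a likelihood ratio.

\begin{lemma}\label{lem:idle}
Fix the clocks, a formula $\Phi'$ and a finite set $\Gamma$ of further clauses.
A history up to time $t$, at the end of which all clauses of $\Gamma$ are idle,
is possible for $\Phi'+\Gamma$ if and only if it is possible for $\Phi'$. The
ratio of its two probabilities is
\begin{equation}\label{eq:ratio}
\prod_{\text{decisions }(v,x)\text{ up to time }t}
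\nu_v^{\Phi'+\Gamma}(x)\big/\nu_v^{\Phi'}(x).
\end{equation}
\end{lemma}

Each factor in \eqref{eq:ratio} measures an influence transmitted along a path
$v_0,b_1,v_1,\dots,b_\ell,v_\ell$ of free variables and clauses. Call the other
$k-2$ variables of $b_l$ its \emph{side variables}, and let $w_l$ be the product
of their messages to $b_l$. On a tree, the BP marginal of $v_\ell$ is its
marginal under a measure proportional to
\begin{equation}\label{eq:path}
\prod_{l=0}^\ell p_l(x_{v_l})\ \prod_{l=1}^\ell
\big(1-w_l\,\ind\{\text{the literals of $v_{l-1}$ and $v_l$ in $b_l$ are false}\}\big),
\end{equation}
where the positive weights $p_l$ account for the branches off the path.

\begin{lemma}\label{lem:path}
Let $\nu,\nu'$ be the marginals of $v_\ell$ in \eqref{eq:path} for two nonzero
nonnegative choices of $p_0$, and put $\tau=w_1\cdots w_\ell$. Then
$|\nu(0)-\nu'(0)|\le\tau$ and $1-\sum_x\sqrt{\nu(x)\nu'(x)}\le\tau^2$.
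\end{lemma}

The sum of $\tau$ over the paths from a given variable is multiplied by roughly
$c\lambda$ at each generation, and this factor can be as large as $ck$. The
likelihood ratio, however, is governed by the sum of $\tau^2$. If side literals
are nearly unbiased, the factor for that sum is $O(c\lambda e^{-\lambda/9})$,
which is always small. Conversely, if the likelihood ratio is close to one,
the branches at a variable are nearly independent of their signs, and the
variable is nearly unbiased. The ratio accumulates continuously in time, so
these two statements sustain each other during the whole run.

\section{The tree process and its analysis}
\label{sec:tree}

Mark each variable with its clock, its freezing time, its value, and whether it
was decided or forced. Let $\widehat P_n$ be the empirical law of the marked
factor graph rooted at a uniform variable. We describe its limits in the local
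weak topology. We will not need them to be unique or deterministic.

Let $P$ be a law of marked trees with root $o$. Let $\F_t$ be generated by the
tree and by everything frozen up to time $t$ (times, values, and whether
decided or forced). The \emph{star} built from $P$ consists of a root $o$,
which is kept free, and ${\sf Poisson}(\gamma)$ root clauses with fair signs,
whose children carry independent samples of $P$. Its law is denoted by $Q_0$.
Let $\zeta$ be the first time at which some root clause has $k-1$ false
literals. For $v\ne o$ write $\nu_v^0$ for the BP marginal computed in the
sample containing $v$, and $\nu_v$ for the one computed in the whole tree. Let
$L_t^\star$ be the product of $\nu_v(x)/\nu_v^0(x)$ over the decisions up to
time $t\wedge\zeta$. We write $Q[f]$ for the expectation of $f$ under $Q$.

We call $P$ a \emph{tree process of depth $r$} if the following hold.
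\begin{itemize}
\item[(A)] The tree has the law of $\Tree(\infty)$, and no state contains a unit
clause. The decision $(v,x)$ has $(\F_t)$-intensity
$\ind\{v\text{ free}\}\nu_v(x)$, and no two decisions are simultaneous.
\item[(B)] For every $t$ and every $\F_t$-measurable $f\ge0$,
\[
P[f;\ o\text{ free at }t]=u\,Q_0[fL_t^\star;\ \zeta>t].
\]
\end{itemize}

\begin{lemma}\label{lem:limit}
Every subsequence has a further subsequence along which $\widehat P_n$
converges in law to a random $P$ that is almost surely a tree process of depth
$r$. Moreover, place a fixed arrangement $\Gamma$ of clauses on finitely many
independent uniform variables. For all but countably many $t$, the marked
neighborhoods of these variables in $\Phi$ converge, jointly with
$\widehat P_n$ and with the ratio \eqref{eq:ratio} on the event that $\Gamma$ is
idle. Given $P$, the limiting neighborhoods are independent samples of $P$.
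\end{lemma}

Seen from a subtree, the rest of the formula is a time-dependent field acting
on the root. We let an adversary choose this field. A \emph{drive} $g$ is a
family of real predictable processes $g_v$, one for each $v$ at distance less
than $r$ from $o$. Let $\nu_v^g$ be the BP marginal of $v$ when the value
$x_o=1$ gets the extra weight $e^{g_v}$, and put $\nu_v^g=\nu_v$ for more
distant $v$. Let $L_t^g$ be the product of $\nu^g_v(x)/\nu_v(x)$ over the
decisions up to time $t$. Given the tree, $L^g$ is a bounded martingale. By
Girsanov's theorem, under the law $P^g$ with this density the decisions have
intensities $\ind\{v\text{ free}\}\nu_v^g(x)$. A drive \emph{helps} a literal of
$o$ if every $g_v$ weakly favors that literal. For $\F_t$-measurable $f\ge0$
and a given literal, set
\[
V(f)=\sup_gP^g[f],\qquad V^+(f)=\sup_{g\text{ helping}}P^g[f].
\]

The next lemma is our substitute for the independence of branches.

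\begin{lemma}\label{lem:product}
Take finitely many independent samples of a tree process, with drives $g^j$
that are predictable for their joint filtration. Let $f_j\ge0$ depend only on
sample $j$ up to time $t$. Then
\[
\E\prod_jL_t^{g^j}f_j\le\prod_jV(f_j).
\]
If $g^j$ helps a given literal, then $V(f_j)$ may be replaced by $V^+(f_j)$.
\end{lemma}

For a drive $g$, let $Q^g$ be the law of the star whose density with respect to
$Q_0$ at time $t$ is the product of $\nu_v^g(x)/\nu_v^0(x)$ over the decisions
up to $t\wedge\zeta$. We write $Q^\star$ for the case $g=0$. By (B),
\begin{equation}\label{eq:star}
P^g[f;\ o\text{ free at }t]=u\,Q^g[f;\ \zeta>t].
\end{equation}
We call $Q_0$ and all the $Q^g$ \emph{star laws}. A root clause acts on each of
its children as a drive, which we switch off after $\zeta$. This drive helps
the child's literal in the clause, because a BP message from a clause always
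favors satisfying it. Hence Lemma~\ref{lem:product} applies, with $V^+$, to the
children under every star law, conditionally on the root clauses and their
signs.

For a function $X$ of the state at time $t$, defined when $o$ is free, put
\begin{equation}\label{eq:norm}
\|X\|_p^p=\sup_{Q\text{ star law}}Q[|X|^p;\ \zeta>t],
\qquad\text{so that}\qquad
V(|X|^p\,\ind\{o\text{ free}\})\le u\|X\|_p^p .
\end{equation}
We write $X(y)$ for $X$ evaluated on the subtree of $y$. Call $y$
\emph{reachable} if all variables on the path from $o$ to $y$ are free.
Iterating Lemma~\ref{lem:product} and \eqref{eq:norm} gives
\begin{equation}\label{eq:desc}
\Big\|\sum_{y\text{ reachable, of generation }m}|X(y)|\Big\|_1
\le(k\gamma)^m\|X\|_1 .
\end{equation}

For reachable $v$ let $\tau_v$ be the product of all side messages on the path
from $o$ to $v$, and put $\tau_v=0$ otherwise. Let $X_\ell$ be the sum of
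$\tau_v^2$ over generation $\ell$, with $X_0=1$. The depths of the side messages
may be any deterministic function of $\ell$ and of the position on the path.
All our bounds are uniform in this choice. Note that $X_\ell$ is at least the
number of paths of $\ell$ open clauses starting at $o$. Finally set
\[
a_1=\frac12\Big(1+\frac1k\Big),\qquad a_2=a_1-\frac u6,\qquad
\kappa=\gamma(k-1)\,u\,a_2^{k-2}.
\]
Since $k-2\ge k/3$, we have
\begin{equation}\label{eq:kappa}
a_2\ge\tfrac13,\qquad \gamma a_1^{k-2}\le11c,\qquad
\gamma a_2^{k-2}\le11c\,e^{-\lambda/9},\qquad
\kappa\le11c\lambda e^{-\lambda/9}\le\tfrac14 .
\end{equation}

The following estimate is the core of the analysis.

\begin{lemma}\label{lem:balance}
For every tree process, of any depth, and every time $t$:
\begin{itemize}
\item[(i)] The message $q$ of any depth for either literal of $o$ satisfies
$V^+(q)\le a_1$ and $V^+(q^2)\le a_2$.
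\item[(ii)] $\|X_\ell\|_1\le\kappa^\ell$ for all $\ell$.
\item[(iii)] The density $L_t$ of any star law satisfies
$Q_0[(\sqrt{L_t}-1)^2]\le400c\,e^{-\lambda/9}$.
\end{itemize}
\end{lemma}

\section{From the tree to finite formulae}
\label{sec:finite}

Lemma~\ref{lem:balance} says that open clauses are subcritical in the local
limit. This alone does not exclude long cycles of open clauses on $o(n)$
variables. To exclude them, we use Lemma~\ref{lem:idle} to cut long paths into
pieces of bounded length.

A \emph{pattern} is a connected bipartite graph of variable nodes and clause
nodes, with the following properties. One variable node is marked. At most two
clause nodes are declared \emph{wild}; these have degree $2$ or $3$, and all
other clause nodes have degree $2$. There are at most two leaves, and
$\chi=\#\text{nodes}-\#\text{edges}$ is at least $-1$. The \emph{size} of a
pattern is its number of clause nodes. The number of patterns of size $\ell$ is
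bounded by a polynomial in $\ell$.

A \emph{copy} of a pattern is an injective embedding in the factor graph. It is
\emph{open} if all its variables are free and all its clauses that are not wild
are open. Given an integer $M$, let $N_t$ be the number of directed paths of
$M$ open clauses through free variables at time $t$.

\begin{lemma}\label{lem:count}
There are constants $M\ge1$ and $C'$, depending on $k,\alpha,r$, and an event
$\mathcal S$ of probability $1-o(1)$, depending only on $\Phi$, such that for
all large $n$, all $t$ and all patterns of size $1\le\ell\le\log^3n$,
\[
\E\big[\#\{\text{open copies at time }t\};\ N_t\le n2^{-M},\ \mathcal S\big]
\le C'e^{-t}n^{\chi}(3/4)^\ell .
\]
\end{lemma}

A \emph{lasso} of size $\ell\ge2$ at $v$ consists of $\ell$ free variables and
$\ell$ clauses, forming a cycle together with a possibly empty path from $v$ to
the cycle. All its clauses are open, except that one distinguished clause on
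the cycle may have a third free literal in place of a false one. There are at
most $\ell^2$ shapes of size $\ell$.

For a state $\eta$ of a tree, let $\eta^{v,x}$ be the result of the decision
$(v,x)$ and its cascade. A tree process is \emph{regular} if every variable
freezes at the time of some decision, and each decision $(v,x)$ changes the
state from $\eta$ to $\eta^{v,x}$.

\begin{lemma}\label{lem:cascade}
Fix $r$. The limits in Lemma~\ref{lem:limit} are almost surely regular.
Moreover, consider the event that the run fails although no decision is made at
a lasso of size at most $\ell_1$. Its probability tends to zero when first
$n\to\infty$ (in the sense of $\limsup$) and then $\ell_1\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:success}]
Pass to a subsequence along which the failure probability tends to its upper
limit and Lemma~\ref{lem:limit} applies. Fix a lasso shape of size $\ell$. We
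bound the expected number of decisions made at lassos of this shape. We may
count only those whose neighborhood of radius $2r+1$ has at most $D$ nodes.
Indeed, by the Mecke formula the expected number of other subgraphs of this
shape in $\Phi$ tends to zero as $D\to\infty$, uniformly in $n$.

Apply the Mecke formula to the $\ell$ clauses. There are at most $n^\ell$
choices for the variables, and two given variables lie in $\gamma(k-1)/(n-1)$
clauses on average. The clauses of a lasso are idle, so Lemma~\ref{lem:idle}
applies, and the ratio is bounded in terms of $D$ and $r$. Decisions are made
at rate one, and $v$ is free with probability at most $e^{-t}$. By
Lemma~\ref{lem:limit} and dominated convergence, the upper limit of our
expectation is at most
\[
\int_0^\infty(\gamma(k-1))^\ell\;
\E\big[L_t;\ \text{the added clauses form a lasso at time }t\big]\,dt .
\]
Here every variable of the added clauses carries an independent sample of $P$,
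and $L_t$ is the ratio \eqref{eq:ratio}.

Although the added clauses contain a cycle, they act on each sample only
through their messages to its root. So $L_t$ is a product of densities of
drives, which we switch off when an added clause stops being idle. A side
variable lies in only one added clause, so its drive helps its literal. We have
$V(\ind\{\text{free}\})\le u$, and $V^+(\ind\{\text{false}\})\le a_2$ by
Lemma~\ref{lem:balance}(i). By Lemma~\ref{lem:product}, the integrand is at most
\[
\big(\gamma(k-1)ua_2^{k-2}\big)^\ell\,\big(1+(k-2)u/a_2\big)
\le\kappa^\ell(1+3\lambda).
\]
By Lemma~\ref{lem:cascade} and \eqref{eq:kappa}, the upper limit of the failure
probability is therefore at most
\[
\int_0^\infty\sum_{\ell\ge2}\ell^2\kappa^\ell(1+3\lambda)\,dt
\le Cc^2\int_0^\infty\lambda(1+3\lambda)e^{-2\lambda/9}\,d\lambda= C_0c^2 .
\qedhere
\]
\end{proof}

\section{Comparison with the tree model}
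\label{sec:model}

So far we have not used that BP is accurate. We now show that the decisions
become consistent with Bayes' rule as $r\to\infty$. Write $q^d$, $Z_\pm$ and
$\pi_b$ for the quantities of \eqref{eq:BP} at the root, with $Z_\pm=1$ at depth
$0$. Put $Z=Z_++Z_-$. Let $s_b=\pm1$ be the sign of $o$ in the root clause $b$,
and let
\[
h^d=\log(Z_-/Z_+)=-\sum_bs_b\log(1-\pi_b).
\]
Perturbations coming from different clauses cancel because of the signs $s_b$.

\begin{lemma}\label{lem:contract}
For each root clause $b$, let $Y_b$ be a function of the samples and signs of
the children of $b$, but not of $s_b$. Suppose that
\[
|Y_b|\le\sum_{j\text{ free}}|X(j)|\prod_{l\ne j}q_{jl},
\]
where $j$ and $l$ run over the children of $b$, and $q_{jl}$ is a message from
$l$ to $b$ of some deterministic depth. Then
$\|\sum_bs_bY_b\|_2\le\frac12\|X\|_2$.
\end{lemma}

\begin{lemma}\label{lem:moments}
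There is $\rho<1$ such that, for all tree processes, times, depths $d$ and
$\ell\ge0$,
\[
\text{\rm(a) }\|h^{d+1}-h^d\|_2\le K2^{-d},\qquad
\text{\rm(b) }\|(Z_+Z_-)^{-1}\|_6\le2,\qquad
\text{\rm(c) }\|X_\ell\|_6\le K\rho^\ell .
\]
\end{lemma}

\begin{lemma}\label{lem:bayes}
Fix $t$. For each $r$ take a regular tree process $P$ of depth $r$, and denote
its tree by $\Tree$. As $r\to\infty$:
\begin{itemize}
\item[(a)] $P[q^d_t\mid\Tree]-q_0^d\to0$ in $L^1$, for $d=r$ and $d=r-1$.
\item[(b)] $L_t^\star-Z(t\wedge\zeta)/Z(0)\to0$ in $L^1(Q_0)$, where $Z$ is
computed at depth $r$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
The case $\theta=1$ is trivial, so let $u=e^{-t}=1-\theta$. Let $y^\ell$ be the
probability, given the tree, that the root is frozen to $0$ in the tree model
on $\Tree(\ell)$. Lemma 3 of \cite{MRS}, averaged over the set of fixed
variables, states that $y^0=\theta/2$ and
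\begin{equation}\label{eq:rec}
y^\ell=q_0^\ell\Big(1-u\prod_{b:\,s_b=-1}\Big(1-\prod_{j}y_j^{\ell-1}\Big)\Big).
\end{equation}
Here $y_j^{\ell-1}$ is the corresponding probability, in the subtree of the
child $j$, that its literal in $b$ is frozen false. We have
$y^\ell\le q_0^\ell$ and $\E q_0^\ell=1/2$. Hence
$\E y^\ell\le(1-u)/2+u\gamma2^{-k}\le a_2$.

Take regular tree processes as in Lemma~\ref{lem:bayes}. Put
$y=P\{o\text{ is frozen to $0$ at time }t\mid\Tree\}$, and define $y_j$
similarly. By Lemma~\ref{lem:balance}(i), $\E y_j\le a_2$. Write $\approx$ for
equality up to a term that vanishes in $L^1$ as $r\to\infty$. We apply in turn
Lemma~\ref{lem:bayes}(a), property (B), Lemma~\ref{lem:bayes}(b), independence
under $Q_0$, and Lemma~\ref{lem:bayes}(a) again:
\begin{align*}
q_0^r-y&\approx P[q_t^r;\ o\text{ free}\mid\Tree]
=u\,Q_0[L_t^\star q^r_t;\ \zeta>t\mid\Tree]
\approx\frac u{Z(0)}\,Q_0[Z_+(t);\ \zeta>t\mid\Tree]\\
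&=\frac u{Z(0)}\prod_{s_b=1}\big(1-Q_0[\pi_b(t)\mid\Tree]\big)
\prod_{s_b=-1}\Big(1-\prod_jy_j\Big)
\approx u\,q_0^r\prod_{s_b=-1}\Big(1-\prod_jy_j\Big).
\end{align*}
The last step also uses that $1/Z(0)$ is bounded in $L^2$, by
Lemma~\ref{lem:moments}(b). Thus $y$ is an approximate fixed point of
\eqref{eq:rec}. The same holds with the values $0$ and $1$ exchanged.

Let $e_\ell$ be the larger, over the two values, of
$\limsup_r\E|y-y^\ell|$. Subtract the two recursions and replace the factors
one at a time. The subtrees are independent, so Lemma~\ref{lem:moments}(a) at
time $0$ gives
\[
e_\ell\le K2^{-\ell}+\gamma(k-1)ua_2^{k-2}\,e_{\ell-1}
=K2^{-\ell}+\kappa\, e_{\ell-1}.
\]
Hence $e_\ell\to0$. It follows that $\phi^\tree_\ell(\theta)$ converges, and that
$P\{o\text{ frozen at }t\}$ tends to its limit as $r\to\infty$. The processes
were arbitrary, so this convergence is uniform over regular tree processes.

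Finally, the $\lfloor n\theta\rfloor$-th clock rings at time $t+o(1)$ in
probability, and in a regular process freezing times have no atoms. By
Lemmas~\ref{lem:limit} and~\ref{lem:cascade}, every subsequential limit in law
of $|W_{\lfloor n\theta\rfloor}|/n$ is therefore of the form
$P\{o\text{ frozen at }t\}$, with $P$ a random regular tree process of depth $r$.
\end{proof}

\section{Conclusions and future directions}
\label{sec:concl}

For bounded depth and with unit clause propagation, the two predictions of
\cite{MRS} hold on a range of densities of the conjectured order $2^k/k$. We
fall short of the conjectured threshold by a large constant factor. We made no
attempt to optimize $c_0$, and the proof as written needs $c_0<10^{-5}$, so the
results are of interest mainly for large $k$.

Besides crude numerical estimates, the argument loses by letting an adversary
choose the drive at every generation. The passage to finite formulae in
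Lemma~\ref{lem:count} does not use that $c$ is small. The next step toward the
true threshold would thus be a version of Lemma~\ref{lem:balance} for blocks
of many generations.

It also remains open to treat $r$ of order $\log n$, or messages that are kept
from one step to the next. In both cases BP feels the long cycles of the factor
graph, and Lemma~\ref{lem:path} no longer describes the influence of a clause.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:idle}]
The number of false literals in a clause never decreases. So a clause that is
idle at time $t$ has never been unit, even during a cascade. The same decisions
therefore produce the same cascades in both formulae. Given the clocks, the
probability of a history is the product of the probabilities of its decisions,
and these are all positive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
We may assume $\nu\ne\nu'$. For an invertible nonnegative $2\times2$ matrix $A$
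put
\[
N(A)=\sqrt{A_{00}A_{11}}+\sqrt{A_{01}A_{10}},\qquad
\tau(A)=|\det A|/N(A)^2\le1 .
\]
Apply the Cauchy--Schwarz inequality to $(AB)_{00}(AB)_{11}$ and to
$(AB)_{01}(AB)_{10}$. This gives $N(AB)\ge N(A)N(B)$, and hence
$\tau(AB)\le\tau(A)\tau(B)$.

The stochastic matrix $S$ with rows $\nu,\nu'$ is a product of positive diagonal
matrices, of the matrix whose rows are the two choices of $p_0$, and of one
matrix for each clause. The matrix of $b_l$ has three entries $1$ and one entry
$1-w_l$, so its coefficient is $w_l/(1+\sqrt{1-w_l})^2\le w_l$. Thus
$\tau(S)\le\tau$. Since $N(S)\le1$, we get $|\nu(0)-\nu'(0)|=|\det S|\le\tau$ and
\[
1-\sum_x\sqrt{\nu(x)\nu'(x)}\le1-\Big(\sum_x\sqrt{\nu(x)\nu'(x)}\Big)^2
=\frac{(\det S)^2}{N(S)^2}\le\tau^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
The formula with its clocks converges locally in probability to $\Tree(\infty)$
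with independent clocks, and freezing times are bounded by clocks. This gives
tightness and the law of the tree. Decisions occur at the clock of the decided
variable, so they are never simultaneous. The absence of unit clauses says that
if all other literals of a clause end up false, then the remaining variable
freezes no later than the last of them. This condition is closed. Along a
convergent subsequence, call $t$ \emph{exceptional} if, with positive
probability, some variable of the limit freezes exactly at $t$. There are
countably many such times, and we avoid them.

\emph{Intensities.} For finite $n$, the processes
\[
M^{v,x}_t=\ind\{(v,x)\text{ is decided by time }t\}
-\int_0^t\ind\{v\text{ free}\}\,\nu_v(x)\,ds
\]
are orthogonal martingales of variance at most one. Let $\psi(o,v)$ be a bounded
continuous function of the history up to time $s<t$ in a ball around $o$,
vanishing unless this ball has bounded size and contains $v$. Then
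$n^{-1}\sum_{o,v}\psi(o,v)(M_t^{v,x}-M^{v,x}_s)$ has second moment $O(1/n)$.
Hence $P[\sum_v\psi(o,v)(M_t^{v,x}-M^{v,x}_s)]=0$ almost surely. A countable
family of $\psi,s,t$ and right continuity give (A).

\emph{Sampled neighborhoods.} The neighborhoods of independent uniform variables
are independent samples of $\widehat P_n$. With high probability they are
disjoint trees up to any fixed radius. The ratio \eqref{eq:ratio} is determined
by the balls of radius $2r+1$, their discrete marks, the list of decisions made
by time $t$, and the set of variables frozen strictly before each decision.
These data converge, unless an earlier freezing time merges with the time of a
decision in the limit. Clocks ring at rate one. So in balls of bounded size,
the probability that a decision follows an earlier freezing within time
$\delta$ is $O(\delta)$, uniformly in $n$. This proves the joint convergence.

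\emph{Property (B).} Let $o$ be a uniform variable. The formula $\Phi$ is
obtained from a formula conditioned on $o$ being isolated by adding
${\sf Poisson}(\gamma)$ random clauses containing $o$. The fraction of isolated
variables with clock larger than $t$ converges in probability to a positive
constant. So conditioning $o$ to be one of them does not change the limit law
of $\widehat P_n$.

The histories of $\Phi$ in which $o$ is free at time $t$ are exactly those
histories of the smaller formula in which the clock of $o$ exceeds $t$ and the
added clauses are idle at time $t$. Adding these clauses while keeping the
history changes the empirical law by $o(1)$. Let $f$ be a bounded continuous
local function of the history up to $t$, vanishing unless the ball of radius
$2r+2$ has bounded size. Let $\Psi$ be a bounded continuous function of the law
of histories up to $t$. Lemma~\ref{lem:idle} and the previous paragraph give
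\[
\E\big[\Psi(P)\,P[f;\ o\text{ free at }t]\big]
=\E\big[\Psi(P)\,u\,Q_0[fL_t^\star;\ \zeta>t]\big].
\]
Since $\Psi$ is arbitrary, (B) holds almost surely for this $f$ and $t$. Use a
countable determining family of $f$ and a countable dense set of $t$, and
extend by right continuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
We may assume that the $f_j$ are bounded. Suppose first that the drives take
values in finite sets and, for a grid $0=t_0<\dots<t_m=t$, are constant on each
$(t_i,t_{i+1}]$ and determined by the joint past at $t_i$. For sample $j$ alone,
define $F^j_m=f_j$ and
\[
F_i^j=\max_g\ P\big[F^j_{i+1}L^g_{t_{i+1}}/L^g_{t_i}\mid\F_{t_i}\big].
\]
The maximum is over the finitely many constant choices allowed on this
interval. The maximizers form a drive of sample $j$ alone. Hence
$P[F_0^j]\le V(f_j)$, and $P[F_0^j]\le V^+(f_j)$ if only helping values are
allowed. Given the joint past at $t_i$, the samples are independent. So
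$\prod_jL_{t_i}^{g^j}F_i^j$ is a supermartingale in $i$, and the claim follows.

A general predictable drive is a limit of such drives in measure, with respect
to time and probability, and the approximation can be chosen to preserve signs.
Decisions have intensity at most one. So the values of the drives at the
finitely many relevant decisions converge in probability, and the densities
converge too. Fatou's lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
In $X_\ell$, for $1\le\ell\le r$, use the depths that enter the BP marginal of a
variable of generation $\ell$. Put
\[
H(t)=\sup_{Q\text{ star law}}Q\Big[\int_0^{t\wedge\zeta}\sum_{\ell=1}^rX_\ell\,ds\Big].
\]
The integrand is at most the size of a ball, whose law is the same under all
star laws. So $H$ is continuous, and $H(0)=0$.

\emph{Step 1: $H$ controls the density.} For a variable $v$ below a root clause,
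deleting that clause has the same effect as giving $o$ the value that satisfies
it. So Lemma~\ref{lem:path} gives, before $\zeta$,
\[
\mathfrak h:=\sum_{v\ne o\text{ free}}
\Big(1-\sum_x\sqrt{\nu^g_v(x)\nu_v^0(x)}\Big)\le\sum_{\ell=1}^rX_\ell .
\]
Let $L$ be the density of $Q^g$. Under $Q_0$, the process $\sqrt L$ is multiplied
by $\sqrt{\nu_v^g(x)/\nu_v^0(x)}$ at rate $\nu_v^0(x)$. Its drift is therefore
$-\mathfrak h\sqrt L$. Using $2\sqrt L\le L+1$, we obtain
\begin{equation}\label{eq:hell}
Q_0[(\sqrt{L_t}-1)^2]=2-2Q_0[\sqrt{L_t}]
=2Q_0\Big[\int_0^{t\wedge\zeta}\mathfrak h\sqrt L\,ds\Big]\le2H(t).
\end{equation}

Suppose that $H\le200c\,e^{-\lambda/9}$ at all times in $[0,t]$. We will deduce
(i) and (ii) on $[0,t]$, and the better bound $H(t)\le198c\,e^{-\lambda/9}$. By
continuity the supposition then holds for all $t$, and \eqref{eq:hell} gives
(iii).

\emph{Step 2: the root is nearly unbiased.} Work at a time in $[0,t]$. By
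\eqref{eq:hell}, every star law is within total variation distance
$20\sqrt c\,e^{-\lambda/18}$ of $Q_0$ on the history up to that time. Let
$\beta^d=|2q_o^d-1|$ before $\zeta$, and $\beta^d=1$ from $\zeta$ on. Since
$\beta^0\le\beta^1$, we may take $d\ge1$. Let $s_b$ be the sign of $o$ in the
root clause $b$. If all $\pi_b\le1/2$, then
\[
\beta^d\le\frac12\Big|\sum_bs_b\log(1-\pi_b)\Big|
\qquad\text{and}\qquad|\log(1-\pi_b)|\le2\pi_b .
\]
Under $Q_0$ the signs $s_b$ are fair and independent of the $\pi_b$. With $q_j$
denoting the message of a child, this yields
\begin{equation}\label{eq:beta}
Q_0[(\beta^d)^2]\le\gamma\,Q_0\{\pi_b>\tfrac12\}+\gamma\,Q_0[\pi_b^2]
\le5\gamma\,Q_0[\pi_b^2]=10c\,\big(2Q_0[q_j^2]\big)^{k-1}.
\end{equation}
The sign of the child is also fair, so $2Q_0[q_j^2]=1-2P[q(1-q)]\le1$, where $q$
is the root message of depth $d-1$. Hence $Q[\beta^d]\le24\sqrt c\le1/3$ for
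every $d$ and every star law $Q$. By \eqref{eq:star}, for every drive and
every depth,
\begin{equation}\label{eq:var}
P^g[q^d(1-q^d)]=\frac u4\,Q^g[1-(\beta^d)^2]\ge\frac u6 .
\end{equation}
Inserting this bound for $g=0$ in \eqref{eq:beta} gives
$Q_0[(\beta^d)^2]\le10c\,e^{-\lambda/9}$. Therefore
\begin{equation}\label{eq:beta2}
Q[\beta^d]\le24\sqrt c\,e^{-\lambda/18}\qquad\text{for every star law $Q$ and every }d.
\end{equation}

\emph{Step 3: proof of (i).} We argue at time $t$; earlier times are identical.
Let $g$ help the given literal and put $Q=Q^g$. Under $P^g$ the root is free at
time $s$ with probability $e^{-s}Q\{\zeta>s\}$, and it is then decided at rate
one. Subtracting from one the probabilities of being free and of having been
decided, we find that the root is forced by time $t$ with probability
\[
u\,Q\{\zeta\le t\}+\int_0^te^{-s}\,Q\{\zeta\le s\}\,ds .
\]
Since $g$ helps the literal, a decision of the root at time $s$ makes it false
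with probability at most $(1+\beta^r_s)/2$. Add the contributions of forced,
decided and free roots, and use \eqref{eq:beta2}. For the message $q$ of depth
$d$ we get
\[
P^g[2q-1]\le u\,Q[\beta_t^d]+\int_0^te^{-s}Q[\beta_s^r]\,ds
\le\frac{24\sqrt c}k\Big(\lambda e^{-\lambda/18}+18\Big)\le\frac1k .
\]
So $P^g[q]\le a_1$, and \eqref{eq:var} gives $P^g[q^2]\le a_2$.

\emph{Step 4: proof of (ii).} Decomposing a path at its first clause gives
\begin{equation}\label{eq:Xrec}
X_\ell=\sum_b\ \sum_{j\text{ free child of }b}X_{\ell-1}(j)\prod_{l\ne j}q_l^2 .
\end{equation}
Lemma~\ref{lem:product}, \eqref{eq:norm} and (i) give
$\|X_\ell\|_1\le\kappa\|X_{\ell-1}\|_1$, which proves (ii). Finally, by
\eqref{eq:kappa},
\[
H(t)\le\int_0^t2\kappa\,ds\le22c\int_\lambda^\infty e^{-z/9}\,dz
=198c\,e^{-\lambda/9}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Put $\Lambda=\max(2,\alpha k^3)$ and $R=2r+1$. For $j\le3$, the mean number of
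clauses containing $j$ given variables is at most $\Lambda n^{1-j}$. Consider a
subgraph $J$ of the pattern that contains the marked node and has $\ell'$ clause
nodes. The expected number of its copies whose marked variable has clock
larger than $t$ is at most
\begin{equation}\label{eq:static}
e^{-t}n^{\chi(J)}\Lambda^{\ell'} .
\end{equation}
Choose $\epsilon>0$ with $(2\Lambda)^{2\epsilon}\le6/5$. Call a clause
\emph{light} if the ball of radius $R$ around its variables has at most $D$
nodes. We choose $D$ next, and $M$ last.

\emph{Copies with more than $\epsilon\ell$ clauses that are not light.} Given
$\delta>0$, let $\mathcal S$ be the event that all variables have degree at most
$\log n$, and that at most $\delta n$ variables have more than $D'$ nodes in
their ball of radius $R$. For large $D'$ it has probability $1-o(1)$. It is
preserved when clauses are deleted.

By the Mecke formula, the expected number of these copies on $\mathcal S$, with
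the marked clock larger than $t$, is at most $e^{-t}n^\chi\Lambda^\ell$ times
the largest probability, over $\Phi'\in\mathcal S$, that a copy planted at
random in $\Phi'$ is of this kind. Planting consists in filling at most $k\ell$
slots with variables. The joint law of these variables is at most $2^{k\ell}$
times that of independent uniform ones.

Call a slot \emph{heavy} if its ball of radius $R$ in $\Phi'$ has more than $D'$
nodes or contains the variable of another slot. The planted structure has
bounded degrees. So there is $A=A(k,R)$ such that, with $D=AD'$, every planted
clause that is not light lies within distance $R$ of a heavy slot in the
planted structure, and each slot is this close to at most $A$ planted clauses.
We thus need at least $f=\epsilon\ell/A$ heavy slots.

The probability that at least $f/2$ slots have large balls is at most
$4^{k\ell}\delta^{f/2}$. Otherwise at least $f/2$ slots are within distance $R$
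of another one in $\Phi'$. The graph of such pairs then contains a forest with
$\lceil f/4\rceil$ edges. Both $\ell$ and all balls are of polylogarithmic size,
so a union bound over forests bounds this probability by $2^{k\ell}n^{-f/8}$.
For small $\delta$ and large $n$, both terms are at most $(2\Lambda)^{-\ell}$.
This fixes $D$ and disposes of these copies.

\emph{The other copies.} Deleting a light clause affects the marginals of at
most $D$ variables. While these variables are free, their marginals are bounded
below in terms of $k,r,D$. Lightness is preserved by deletions. By
Lemma~\ref{lem:idle}, there is therefore $C_1=C_1(k,r,D)\ge1$ with the following
property: a history in which $p$ given light clauses are idle is at most
$C_1^p$ times as likely as it is after their deletion.

Split the pattern at its marked node, its wild nodes and its nodes of degree
other than $2$. This gives a bounded number of chains. Number the clauses along
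each chain, and call \emph{candidates} those in a given residue class modulo
$M+1$. For each remaining copy, some residue has at most $\epsilon\ell/(M+1)$
candidates that are not light. Delete the light candidates, whose number is
$p\le\ell/(M+1)+O(1)$. There are at most $(M+1)2^{\ell/(M+1)+O(1)}$ choices for
the residue and the deleted set.

Call a \emph{block} a path of $M$ clauses lying between two consecutive
candidates of a chain, both deleted. Let $p'$ be the number of blocks, and let
$J$ be what remains besides them. Then $J$ contains the marked node and has at
most $2\epsilon\ell+O(M)$ clause nodes. Moreover,
\[
Mp'\ge\ell-2\epsilon\ell-\frac{\ell}{M+1}-O(M),\qquad \chi=\chi(J)+p'-p .
\]

Apply the Mecke formula to the deleted clauses, and then pass to the run on the
formula without them. Each deleted clause is open, hence idle, and contributes
a factor at most $C_1\Lambda/n$. The history is unchanged, so the blocks stay
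open and the inequality $N_t\le n2^{-M}$ is preserved. Each block therefore has
at most $n2^{-M}$ possible positions. We count the copies of $J$ by
\eqref{eq:static}. Altogether the expectation is at most
\[
C'e^{-t}n^\chi\Big(\tfrac12\,(2\Lambda)^{2\epsilon}\,(4C_1\Lambda)^{1/(M+1)}\Big)^\ell .
\]
It remains to choose $M$ so that $(4C_1\Lambda)^{1/(M+1)}\le6/5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
Let $\sigma$ be the first time at which $N_t>n2^{-M}$. Say that a copy is
\emph{hit} if its marked variable is decided at a time at most $\sigma$, and the
copy is open just before. Decisions occur at rate one. Integrating
Lemma~\ref{lem:count} over time therefore gives, for patterns of size
$\ell\le\log^3n$,
\begin{equation}\label{eq:hit}
\E[\#\{\text{copies that are hit}\};\ \mathcal S]\le C'n^\chi(3/4)^\ell .
\end{equation}
Let $\mathcal S'$ be the event that $\mathcal S$ holds and that, among patterns
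of size at most $\log^3n$, none is hit that has $\chi=-1$ or size at least
$\log^2n$. By \eqref{eq:hit} it has probability $1-o(1)$.

\emph{Step 1: the shape of cascades.} Work on $\mathcal S'$, and consider a
decision at $v$ at a time at most $\sigma$. View the clauses that are open just
before it as edges between free variables. Let $U_1$ be the component of $v$,
and fix a spanning tree of it. This tree has depth less than $\log^2n$.

Suppose the cascade leaves $U_1$, and first does so by forcing $z$ through a
clause $b_1$. This clause was neither unit nor open, so it has at least two
variables in $U_1$. Let $U_2$ be the component of $z$. A spanning tree of $U_2$
rooted at $z$ also has depth less than $\log^2n$, since otherwise a large
pattern with wild node $b_1$ would be hit. The cascade cannot leave
$U_1\cup U_2$. That would require a second clause, not open, with two variables
in $U_1\cup U_2$, and a pattern with $\chi=-1$ and size $O(\log^2n)$ would be
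hit. For the same reason, no clause has three variables in $U_1$.

Call the cascade \emph{simple} if no clause outside the spanning tree has two
variables in $U_1$. A simple cascade runs along the edges of the tree. Every
variable frozen in a cascade that is not simple lies in a hit copy with
$\chi=0$ and size $O(\log^2n)$. Let $B_m$ count the variables frozen up to time
$\sigma$, either in a cascade that is not simple, or at distance more than $m$
from the decision along the tree of a simple one. By \eqref{eq:hit},
\begin{equation}\label{eq:far}
\E[B_m;\ \mathcal S']\le O(1)+O\big(n(3/4)^m\big).
\end{equation}

\emph{Step 2: $\sigma=\infty$ with high probability.} It suffices to work along
a subsequence as in Lemma~\ref{lem:limit}. Take times
$0=t_0<t_1<\dots<t_J<t_{J+1}=\infty$, with $t_1,\dots,t_J$ not exceptional and
$e^{-t_j}-e^{-t_{j+1}}\le\delta$. We have $N_0=0$. The number of paths of length
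$M$ whose clauses contain a given variable has bounded second moment. So local
convergence and Lemma~\ref{lem:balance}(ii) give
$N_{t_j}\le n(4^{-M}+o(1))$ in probability, for each $j\le J$.

A variable frozen during $(t_j,t_{j+1}\wedge\sigma]$ is counted by $B_m$, or is
within distance $m$ of a variable whose clock lies in $(t_j,t_{j+1}]$. With high
probability the latter number at most $C_m\delta n$ for every $j$, where $C_m$
does not depend on $\delta$. Choose $m$ large and then $\delta$ small. By
\eqref{eq:far}, with probability arbitrarily close to one, an arbitrarily small
fraction of the variables freezes in each of these intervals. Any path that
becomes open in an interval has a clause containing one of them. By the
Cauchy--Schwarz inequality and the second moment bound above, there are then
fewer than $n2^{-M-2}$ such paths, again with probability arbitrarily close to
one. If $\sigma$ were finite, we would get $N_\sigma<n2^{-M}$, a contradiction.

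\emph{Step 3: regularity.} By Step 2 and \eqref{eq:far}, all but an expected
fraction $O((3/4)^m)+o(1)$ of the variables freeze at the clock of a decision
within distance $m$, through a chain of implications along open clauses. In the
limit, distinct variables have distinct clocks. Strict inequalities between
freezing times therefore persist. So in the limit every variable freezes at the
time of a decision that implies its value through a finite chain. Conversely,
every variable implied by a decision freezes at that time, because no state has
a unit clause. Hence $P$ is almost surely regular.

\emph{Step 4: failure requires a lasso.} Work on $\mathcal S'$ with
$\sigma=\infty$, and consider a cascade that violates a clause. If it leaves
$U_1$, then $b_1$ had exactly three free literals, two of them in $U_1$, and all
its other literals were false. Together with the spanning tree it gives a lasso
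at $v$. If the cascade stays in $U_1$, then every clause that becomes unit or
violated was open, since no clause has three variables in $U_1$. Propagation
along a tree of open clauses violates none of them. So $U_1$ contains a cycle,
which again gives a lasso at $v$. In both cases the lasso is a hit copy with
$\chi=0$ and size $O(\log^2n)$. By \eqref{eq:hit}, the sizes above $\ell_1$
contribute probability at most $\sum_{\ell>\ell_1}C'\ell^2(3/4)^\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
By homogeneity assume $\|X\|_2\le1$. By \eqref{eq:norm}, both
$V(|X|\,\ind\{\text{free}\})$ and $V(X^2\,\ind\{\text{free}\})$ are at most $u$.
For two messages $q,q'$ of the same literal, the inequality
$2qq'\le q^2+q'^2$ gives $V^+(qq')\le a_2$. Expand the bound on $|Y_b|$ and
apply Lemma~\ref{lem:product} to each term. For any star law $Q$, distinct root
clauses $b$ and exponents $p_b\in\{1,2\}$, the conditional expectation of
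$\prod_b|Y_b|^{p_b}$ given the root clauses is at most $\prod_bm_{p_b}$, where
\[
m_1=\lambda a_1^{k-2},\qquad m_2=\lambda a_2^{k-2}+\lambda^2a_2^{k-3}.
\]
By \eqref{eq:kappa}, $\gamma m_1\le Cc\lambda$ and $\gamma m_2\le Cc$. In
particular $Q[\sum_bY_b^2]\le Cc$.

Put $W=\sum_{b\ne b'}s_bs_{b'}Y_bY_{b'}$. The factorial moments of the Poisson
law give
\[
Q[W^2]\le2(\gamma m_2)^2+4\gamma m_2(\gamma m_1)^2+(\gamma m_1)^4
\le Cc^2(1+\lambda)^4 .
\]
The signs are fair and independent of the $Y_b$ under $Q_0$, so $Q_0[W]=0$. Let
$L$ be the density of $Q$. By Cauchy--Schwarz and Lemma~\ref{lem:balance}(iii),
\[
|Q[W]|=\big|Q_0[W(\sqrt L-1)(\sqrt L+1)]\big|
\le20\sqrt c\,e^{-\lambda/18}\big(Q[W^2]^{1/2}+Q_0[W^2]^{1/2}\big)\le Cc .
\]
Thus $Q[(\sum_bs_bY_b)^2]\le Cc\le1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
(a) For $w\in[0,1]$, the derivative of $-\log(1-wq)$ with respect to the
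log-odds of $q$ is
\begin{equation}\label{eq:lip}
\frac{wq(1-q)}{1-wq}\le w .
\end{equation}
Change the depths of the messages entering a root clause one at a time. This
shows that $h^{d+1}-h^d$ has the form required in Lemma~\ref{lem:contract}, with
$X=h^d-h^{d-1}$. Here we set $Y_b=0$ if all children of $b$ are frozen. Since
$h^0=0$, and $|h^1|$ is at most $\log2$ times the degree of $o$, (a) follows.

(b) Let $M_d=\|(Z_+Z_-)^{-1}\|_6^6$ at depth $d$, so that $M_0\le1$. Before
$\zeta$ we have $(Z_+Z_-)^{-6}=\prod_b(1+\xi_b)$, where
\[
\xi_b=(1-\pi_b)^{-6}-1\le6\pi_b(1-\pi_b)^{-6}
\le6\sum_{j\text{ free}}(1-q_j)^{-6}\prod_{l<j}q_l^2\prod_{l>j}q_l .
\]
For the last inequality take $j$ to be the first free child; the earlier
children are frozen and satisfy $q_l=q_l^2$. Also
$(1-q_j)^{-1}\le2(Z_+Z_-)^{-1}(j)$. Expand the product over $b$ and apply
Lemma~\ref{lem:product}. Each factor $\xi_b$ is replaced by at most
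\[
CM_{d-1}\,u\sum_{j=1}^{k-1}a_2^{j-1}a_1^{k-1-j}
\le CM_{d-1}\frac{u\,a_1^{k-1}}{a_1-a_2}=6CM_{d-1}a_1^{k-1}.
\]
Averaging over the Poisson number of clauses gives $M_d\le\exp(CcM_{d-1})$.
Hence $M_d\le2$ by induction.

(c) Raise \eqref{eq:Xrec} to an integer power $2\le p\le6$. Separate the terms
in which all $p$ factors come from the same child. In the other terms, each
$X_{\ell-1}(j)$ has exponent at most $p-1$. Lemma~\ref{lem:product} gives
\[
\|X_\ell\|_p^p\le\kappa\|X_{\ell-1}\|_p^p+K\|X_{\ell-1}\|_{p-1}^p .
\]
Exponential decay follows by induction on $p$, starting from
Lemma~\ref{lem:balance}(ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bayes}]
For a function $f$ of the state write $f^{v,x}=f(\eta^{v,x})$, and define its
drift by
\[
\G f=\sum_{v\text{ free}}\sum_x\nu_v(x)\,(f^{v,x}-f).
\]
For $f=q^d$, only reachable $v$ contribute. Beyond generation $d$, they must
also be joined to generation $d$ by open clauses. So almost surely the sum has
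finitely many nonzero terms, by \eqref{eq:desc} and
Lemma~\ref{lem:balance}(ii). On the star, define $\G_0$ in the same way, with
$v\ne o$ and rates $\nu_v^0$. When $o$ is free put
\[
D^d=\frac{\G q^d}{q^d(1-q^d)} .
\]
We first show that $\|D^d\|_2\to0$ as $\min(d,r)\to\infty$, uniformly in time.

\emph{Step 1: a recursion for the drift.} Let $d\ge1$. Write $q=q^d=Z_+/Z$, and
for free $v\ne o$ set
\[
\nu^*_v(x)=\nu_v^0(x)\,Z^{v,x}/Z .
\]
The identity $q^{v,x}=Z_+^{v,x}/Z^{v,x}$ remains true when the cascade forces
$o$, since exactly one of $Z_\pm^{v,x}$ then vanishes. Therefore
\[
\sum_{v\ne o,\,x}\nu_v^*(x)(q^{v,x}-q)=\frac{\G_0Z_+}Z-\frac{Z_+\G_0Z}{Z^2}
=q(1-q)\Big(\frac{\G_0Z_+}{Z_+}-\frac{\G_0Z_-}{Z_-}\Big).
\]
A decision changes the message of at most one child. With
$Y_b=\G_0\pi_b/(1-\pi_b)$ we thus obtain
\begin{gather*}
D^d=-\sum_bs_bY_b+S^d,\\
S^d=\frac1{q(1-q)}\Big(q^r-q^d
+\sum_{v\ne o,\,x}\big(\nu_v(x)-\nu_v^*(x)\big)(q^{v,x}-q)\Big).
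\end{gather*}
Again we set $Y_b=0$ if all children of $b$ are frozen. By \eqref{eq:lip},
$|Y_b|\le\sum_{j\text{ free}}|D^{d-1}(j)|\prod_{l\ne j}q_l$.
Lemma~\ref{lem:contract} then gives
\begin{equation}\label{eq:drift}
\|D^d\|_2\le\tfrac12\|D^{d-1}\|_2+\|S^d\|_2 .
\end{equation}
Also $|D^0|\le2\sum_{\ell\ge0}X_\ell$, so $\|D^0\|_2\le K$.

\emph{Step 2: the error term is dominated.} Let $\tau'_v$ be $\tau_v$ with the
depths used in $\nu_v$, and zero beyond generation $r$. Let $\tau''_v$ be
$\tau_v$ with the depths used in $q^d$, and with depth $0$ beyond generation
$d$. Put $\bar\tau_v=\max(\tau_v',\tau_v'')$.

Let $\mu$ be the uniform measure on the solutions of the first $d$ generations
that agree with the state, and let $\mu^0$ be the same without the root
clauses. Then $q^d$ is a marginal of $\mu$. A decision within these generations,
followed by its cascade, conditions these measures on the decided value. A
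deeper decision either has no effect on them, or fixes its ancestor in
generation $d$ through open clauses, whose side messages equal one.
Lemma~\ref{lem:path} therefore gives
\[
|\nu_v(x)-\nu_v^0(x)|\le\tau'_v,\qquad|q^{v,x}-q|\le\tau''_v,\qquad
|Z^{v,x}-Z|\le\tau''_v .
\]
For the last bound, apply the lemma between $v$ and the child $j$ above it, and
note that $Z$ changes by at most the change in $q_j$ times the product of the
other messages entering that clause.

Since $Z\le2$, we get $\sum_x|\nu_v(x)-\nu_v^*(x)|\le5\bar\tau_v/Z$. So each
$v$, including $o$, contributes at most $10\bar\tau_v^2/(Z_+Z_-)$ to $|S^d|$.
Similarly, comparing both $\nu_v$ and $\nu_v^*$ with $\nu_v^0$, each $v$
contributes at most $C\bar\tau_v^2/Z^2$ to
\[
I^d=\sum_{v\ne o,\,x}\Big(\sqrt{\nu_v(x)}-\sqrt{\nu_v^*(x)}\Big)^2 .
\]
By Lemma~\ref{lem:moments}(b), (c) and H\"older's inequality,
$\|S^d\|_3\le K$ and $\|I^d\|_2\le K$. The generations beyond $m$ contribute at
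most $K\rho^m$ to these norms.

\emph{Step 3: the error term vanishes.} Fix $m$, and let $v\ne o$ be reachable
and of generation at most $m<\min(d,r)/2$. Bayes' rule gives
$Z^{v,x}/Z=\mu_v(x)/\mu^0_v(x)$, so
\[
\frac{\nu_v^*(x)}{\nu_v(x)}=\frac{\nu_v^0(x)}{\mu_v^0(x)}\cdot\frac{\mu_v(x)}{\nu_v(x)} .
\]
Both $\nu_v$ and $\mu_v$ are marginals of the finite formula formed by the
reachable variables up to generation $m$. They differ only in the boundary
fields $h^{d'}(y)$ at generation $m$, whose depths $d'$ are at least
$\min(d,r)-2m$. The same holds for $\nu_v^0$ and $\mu_v^0$. The logarithm of each
of the two ratios on the right is thus bounded in absolute value by
\[
\sum_{y\text{ reachable, of generation }m}\ \ \sum_{d'\ge\min(d,r)-2m}
|h^{d'+1}(y)-h^{d'}(y)| .
\]
This tends to zero in $\|\cdot\|_1$, by \eqref{eq:desc} and
Lemma~\ref{lem:moments}(a). So does $q^r-q^d$. Hence the contributions of the
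first $m$ generations to $S^d$ and $I^d$ tend to zero in probability, uniformly
over star laws and times. With Step 2, $\|S^d\|_2\to0$ and $\|I^d\|_1\to0$.
Then \eqref{eq:drift} gives $\|D^d\|_2\to0$.

\emph{Step 4: conclusion.} By (A) and regularity,
$q_t^d-\int_0^t\G q^d\,ds$ is a martingale under $P$. This proves (a).

For (b) take $d=r$ and fix $\epsilon\in(0,1)$. Let $T$ be the smaller of $t$ and
the first time at which
\[
\int_0^{s\wedge\zeta}\big(|\G_0Z/Z|+I^r\big)\,ds'
\]
reaches $\epsilon$. We have $|\G_0Z/Z|\le\sum_b|Y_b|\le\sum_{j\text{ free}}|D^{r-1}(j)|$.
By Step 3 and \eqref{eq:desc}, the probability of $\{T<t\}$ therefore tends to
zero under both $Q_0$ and $Q^\star$. Put
\[
L^*_s=\frac{Z(s\wedge\zeta)}{Z(0)}\exp\Big(-\int_0^{s\wedge\zeta}\frac{\G_0Z}{Z}\,ds'\Big).
\]
By regularity, $L^*$ is a local martingale under $Q_0$, and a decision $(v,x)$
multiplies it by $\nu_v^*(x)/\nu_v^0(x)$. Since $\sum_x\nu_v(x)=\sum_x\nu^0_v(x)$,
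the drift of $\sqrt{L^\star L^*}$ before $\zeta$ is
$-\frac12I^r\sqrt{L^\star L^*}$. Given the tree, both $L^\star$ and $L^*$ are
bounded up to time $T$. So both have mean one at $T$, and
$Q_0[\sqrt{L_T^\star L_T^*}]\ge e^{-\epsilon/2}$. By Cauchy--Schwarz,
$Q_0[|L_T^\star-L_T^*|]\le2\sqrt\epsilon$.

On $\{T=t\}$ we have $|L_t^*-Z(t\wedge\zeta)/Z(0)|\le(e^\epsilon-1)L_t^*$. The
event $\{T<t\}$ contributes at most
\[
Q^\star\{T<t\}+Q_0[2/Z(0);\ T<t]
\]
to the $L^1$ distance in (b), and this tends to zero by
Lemma~\ref{lem:moments}(b). Letting $r\to\infty$ and then $\epsilon\to0$
proves (b).
\end{proof}

\end{document}
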